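# Learning from Label Proportions with Self-Estimated Weights: Global Convergence without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), an instance classifier is trained on bags of $K$ instances for which only the class counts are known. Kobayashi, Mukuta and Harada proposed a per-instance method (RC) and a per-bag method (CC) and bounded their estimation errors. Those bounds assume that the true class posterior is supplied, whereas the algorithms substitute the model's own output. We prove bounds that account for this substitution. For bounded cross-entropy and a convex class of dimension $D$ containing the true posterior, the full-batch RC iteration converges from every initialization. It reaches excess risk $O(D\log(nK)/n)$ from $n$ bags in $O(K\log(nK))$ epochs. Every stationary point of the nonconvex CC objective obeys the same bound. The results require $K$ to exceed a constant depending only on the loss bound, which can be arranged by merging bags. We also show that order $K$ epochs are necessary, and that neither convexity nor the condition on $K$ can simply be dropped.

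## 1 Introduction

Weakly supervised learning replaces exact labels with cheaper or more private information. In LLP, this information is the number of instances of each class in a bag. A natural way to use it is to alternate two steps: infer soft labels from the counts and the current model, then refit the model to those labels.

Kobayashi et al. (2022) gave this approach a statistical formulation. Their RC method weights each candidate label by its conditional probability given the bag, and their CC method maximizes the probability of the observed counts. For both they bound the estimation error by a Rademacher complexity plus a term of order $n^{-1/2}$. However, the conditional probabilities in these theorems come from the true posterior, which is the object to be learned. Once the model's output is used instead, the weights depend on the hypothesis and the objective becomes nonconvex. The theorems then do not exclude convergence to a wrong, self-confirming solution.

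Later work obtained oracle-free bounds by designing different estimators (Sec. 2.2). We analyze the original methods. Our contributions are as follows.

- We bound the excess risk of the RC iterates, from any initialization and with no oracle, by a geometrically decreasing term plus a fast statistical term (Theorem 3.1).
- We show that the population CC objective has a strictly negative slope toward the true posterior from every other hypothesis (Theorem 4.1). We then bound the error of all its empirical stationary points (Theorem 4.2).
- We prove a lower bound on the number of epochs, and give examples in which RC is trapped when our assumptions fail (Sec. 5).

## 2 Formulations and Related Studies

### 2.1 Standard Multiclass Classification

Let $(x,y)\in\mathcal X\times\{1,\dots,C\}$ be a random pair with class posterior $\eta(x)$. Let $e_y$ be the $y$-th basis vector and $|\cdot|$ the Euclidean norm. We use the cross-entropy risk
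$$R(f)=-\mathbb E\log f_y(x).$$
As in Kobayashi et al. (2022), the loss is bounded by some $M$. Equivalently, predicted probabilities are at least $\gamma=e^{-M}$. Let $\Delta_\gamma$ be the set of probability vectors with all entries at least $\gamma$, and $\mathcal P$ the set of measurable maps $\mathcal X\to\Delta_\gamma$. We assume $\eta\in\mathcal P$ and take a hypothesis class $\mathcal F\subseteq\mathcal P$.

Throughout, $c$, $B$, $K_0$ and the constants in $O(\cdot)$ and $\lesssim$ are positive and depend only on $\gamma$. Note that $C\le1/\gamma$. The values of $c$ and $B$ may change between occurrences.

### 2.2 LLP

A bag consists of $K$ independent pairs $(x_k,y_k)$, of which we observe $X=(x_1,\dots,x_K)$ and $S=\sum_ke_{y_k}$. The training set contains $n$ independent bags $(X_i,S_i)$. A hypothesis $f$ assigns to $S$ the probability
$$P_f(S\mid X)=\sum_{y_1,\dots,y_K:\ \sum_k e_{y_k}=S}\ \prod_kf_{y_k}(x_k).$$
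For a vector-valued function $a$, put
$$\|a\|^2=\mathbb E|a(x)|^2,\qquad \|a\|_K^2=\|a\|^2+K|\mathbb Ea(x)|^2 .$$
The second term reflects the fact that a bag measures class priors $K$ times more precisely than a single label.

Let $\mathcal N$ be the size of a smallest $1/(nK^2)$-net of $\mathcal F$ in the norm $\sup_x|f(x)|$. For $\delta\in(0,1)$ define
$$\varepsilon=\frac{\log\mathcal N+\log(5/\delta)}{n}.$$
If $\mathcal F$ lies in an affine space of dimension $D$, then $\log\mathcal N\le D\log(4nK^2)$. Convex examples include mixtures of fixed predictors and probability tables on a partition of $\mathcal X$.

Busa-Fekete et al. (2023) and Li et al. (2024) analyzed debiased losses for random bags. Busa-Fekete et al. (2025) obtained realizable rates of order $\log|\mathcal F|/n$, up to logarithms, for the square loss. Applebaum et al. (2025) extended such guarantees to general losses and multiple classes using a median-of-means tournament. Ma et al. (2026) bound the generalization error of a moment-matching objective. None of these results concerns the count likelihood or the RC iteration. Wei et al. (2023) extend posterior weighting to other aggregate observations, and likewise substitute model outputs for the true posterior in practice.

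### 2.3 The EM Algorithm

With self-estimated weights, RC is an EM algorithm (Dempster et al., 1977). Baručić and Kybic (2022) applied EM to LLP, and the progressive update of the weights goes back to Lv et al. (2020) in partial label learning. General finite-sample theory for EM needs an initialization near the truth (Balakrishnan et al., 2017). Global convergence is known in special models, such as a balanced mixture of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), and fails for three Gaussians (Jin et al., 2016). We know of no earlier global guarantee for LLP.

Our expansion of the weights uses classical exponential tilting (Daniels, 1954), as in Hájek's (1964) work on conditional Bernoulli sampling. Gaussian approximations to count likelihoods appear in Rosenman and Viswanathan (2018), and in the study of broken samples (Bai and Hsing, 2005; Jiao et al., 2025). Transferring a population landscape to the sample through gradient concentration follows the strategy of Mei et al. (2018).

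## 3 Per-Instance Method

### 3.1 Risk Estimation

The RC weights computed from a hypothesis $f$ are
$$w_k^f(y)=\frac{f_y(x_k)\,P_f(S-e_y\mid X\setminus x_k)}{P_f(S\mid X)},$$
and the weighted empirical risk of another hypothesis $f'$ is
$$\hat R_{rc}(f';f)=-\frac1{nK}\sum_{i,k}\sum_yw^f_{ik}(y)\log f'_y(x_{ik}).$$
Theorem 3.1 of Kobayashi et al. (2022) treats the minimizer of $\hat R_{rc}(\cdot\,;\eta)$. We treat any sequence in $\mathcal F$ satisfying
$$\hat R_{rc}(f_{t+1};f_t)\le\inf_{f'\in\mathcal F}\hat R_{rc}(f';f_t)+\vartheta ,\tag{1}$$
where $\vartheta\ge0$ is an optimization tolerance. We call one such step an epoch. All epochs use the same data.

### 3.2 Estimation Error Bound

**Theorem 3.1.** *Let $K\ge K_0$, let $\mathcal F$ be convex, and fix $g\in\mathcal F$. With probability at least $1-\delta$, every sequence satisfying (1), from every $f_0\in\mathcal F$, obeys for all $t\ge0$*
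$$R(f_t)-R(\eta)\le B\Big[\|g-\eta\|_K^2+\varepsilon+K\Big(1-\frac cK\Big)^t+K^2\vartheta\Big].$$

The proof is in Appendix A.4. Suppose that $\eta\in\mathcal F$, that $\mathcal F$ has dimension $D\ge1$, and that $\vartheta\le1/(nK^2)$. Then after $O(K\log(nK))$ epochs,
$$R(f_t)-R(\eta)\lesssim\frac{D\log(nK)+\log(1/\delta)}{n}.$$

Compared with the original bound, the oracle is removed, the rate improves from $n^{-1/2}$ to nearly $n^{-1}$, and the guarantee holds for the iterates themselves. A statistical term of this order was already available for the estimators of Sec. 2.2. The new point is that self-estimated weights attain it without a warm start.

### 3.3 Learning Method

The procedure covered by the theorem is the full-batch form of the RC algorithm.

1. If $K<K_0$, merge the bags in groups of $\lceil K_0/K\rceil$, adding their counts.
2. Choose any $f_0\in\mathcal F$, for example by fitting the weights $S_i/K$.
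3. For $t=0,1,\dots$, compute $w^{f_t}$ and solve the convex problem (1).

Merged bags are again independent bags of independent pairs, and their number falls only by a factor depending on $\gamma$. The procedure therefore has the guarantee above for every original bag size.

## 4 Per-Bag Method

### 4.1 Risk Estimation

When the model's output is used for all instances of a bag, the CC risk with logarithmic loss and its empirical version are
$$L(f)=-\mathbb E\log P_f(S\mid X),\qquad \hat L(f)=-\frac1n\sum_i\log P_f(S_i\mid X_i).$$
Write $L'(f;a)$ and $\hat L'(f;a)$ for the derivatives at $f$ in the direction $a$. We call $f\in\mathcal F$ *$\vartheta$-stationary* if $\hat L'(f;f'-f)\ge-\vartheta$ for all $f'\in\mathcal F$.

### 4.2 Classifier-Consistency & Estimation Error Bound

**Theorem 4.1.** *If $K\ge K_0$, then for all $f,\eta\in\mathcal P$,*
$$L'(f;\eta-f)\le-c\,\|\eta-f\|_K^2 .$$
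*Hence, on any convex class containing $\eta$, the only stationary point of $L$ is $\eta$, up to null sets.*

The proof is in Appendix A.3. When the class priors of $f$ are far from those of $\eta$, that mismatch alone gives the slope. Otherwise, the leading term of $-L'$ is bounded below by a sum of squares, however far $f$ is from $\eta$; see (6).

**Theorem 4.2.** *Let $K\ge K_0$ and fix $g\in\mathcal F$. With probability at least $1-\delta$,*
$$R(f)-R(\eta)\le B\big[\|g-\eta\|_K^2+\varepsilon+\vartheta\big]$$
*holds for every $f\in\mathcal F$ that is $\vartheta$-stationary or satisfies $\hat L(f)\le\inf_{\mathcal F}\hat L+\vartheta$. The class $\mathcal F$ need not be convex.*

The proof is in Appendix A.4. For convex $\mathcal F$, every local minimizer is $0$-stationary, so all local minimizers satisfy the bound. For a nonconvex class, the theorem removes the oracle from the bound for global minimizers.

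## 5 Limits of the Guarantee

The first result shows that the number of epochs in Theorem 3.1 is optimal up to the logarithm, and that convexity matters.

**Proposition 5.1.** *Let $x$ be uniform on $\{\pm1\}$, let $y\in\{\pm1\}$, and put $f^\beta_y(x)=(1+\beta xy)/2$ and $\eta=f^{1/2}$. Run RC with $\vartheta=0$ from the fit to the weights $S_i/K$. For all large $K$ and every $n$:*

*(a) if $\mathcal F=\{f^\beta:|\beta|\le1/2\}$, then $\mathbb ER(f_t)-R(\eta)\ge1/32$ for all $t\le cK$;*

*(b) if $\mathcal F=\{f^0,f^{1/2}\}$, then with probability at least $1-4/K$ all iterates equal $f^0$.*

The second shows that $K_0$ cannot be an absolute constant.

**Proposition 5.2.** *For every large integer $N$, take $C=N^3$ and $K=N^4$. There exist $\gamma>0$, a distribution and a line segment $\mathcal F\subseteq\mathcal P$ containing $\eta$ with the following property. The RC update with infinite data maps a closed subsegment not containing $\eta$ into itself.*

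In this example the labels lie on a cycle. Shifting one label at every position of the cycle leaves the counts unchanged, and a model that predicts such a shift keeps inferring it. Both proofs are in Appendix A.5.

## 6 Conclusion

We showed that the RC and CC methods keep an estimation error guarantee when the true posterior is replaced by the model's own output. Over convex classes, RC converges from any initialization and CC has no bad stationary points.

The results have limits. They concern bounded cross-entropy and exact weights, so they do not cover the approximate weights of Kobayashi et al. (2022) or mini-batch training of neural networks. Under misspecification, the approximation error is measured in $\|\cdot\|_K$ and carries a constant factor. We have not determined how $K_0$ and the other constants grow as $\gamma\to0$.

## A Proofs

In Appendices A.1–A.4, $K$ exceeds a sufficiently large constant depending on $\gamma$. We use the following notation.

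- $\mathbb E_h$ is the expectation over a bag whose labels follow $h\in\mathcal P$. The law of $x$ is always the same.
- A bar denotes the average over a bag, and $\alpha=S/K$. For a function $\phi$ of $(x,y)$, put $[\phi]=\sqrt K(\bar\phi-\mathbb E\phi)$.
- $H$ is the space of vectors in $\mathbb R^C$ whose entries sum to zero. A *direction* is a measurable map $a:\mathcal X\to H$ with $|a|\le\sqrt2$.
- $\Sigma(q)=\operatorname{diag}(q)-qq^\top$, and $\mathsf M(q)$ is the pair consisting of $\Sigma(q)$ and the third central moment tensor of $e_y$ for $y\sim q$.

Put $\gamma'=\gamma^3/2$. For $q\in\Delta_{\gamma'}$ we have $\gamma'I\preceq\Sigma(q)\preceq I$ on $H$. Differentiating $P_f$ gives the score
$$U_{f,a}=\frac{d}{d\tau}\log P_{f+\tau a}(S\mid X)\Big|_{\tau=0}=\sum_k\sum_yw_k^f(y)\frac{a_y(x_k)}{f_y(x_k)},\qquad \mathbb E_fU_{f,a}=0 .$$
For $f,g\in\mathcal P$ and $a=g-f$, let
$$Z_{f,g}=\log\frac{P_g(S\mid X)}{P_f(S\mid X)}=\int_0^1U_{f+\tau a,\,a}\,d\tau .$$

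### A.1 Expansion of the Weights

**Lemma A.1.** *Let $q_1,\dots,q_K\in\Delta_{\gamma'}$ have an integer sum $S$. Let $\xi_k$ be independent, with $\xi_k=e_y$ with probability $q_k(y)$. Put $\mathsf m=K^{-1}\sum_k\mathsf M(q_k)$. Then $\Pr(\sum_j\xi_j=S)\asymp K^{-(C-1)/2}$, and*
$$\Pr\Big(\xi_k=e_y\ \Big|\ \sum_j\xi_j=S\Big)=q_k(y)\big(1+K^{-1}\Psi_y(q_k,\mathsf m)+O(K^{-3/2})\big).$$
*Here $\Psi_y$ does not depend on $K$, and is bounded and Lipschitz on $\Delta_{\gamma'}\times\operatorname{conv}\mathsf M(\Delta_{\gamma'})$.*

*Proof.* Drop the last coordinate of all vectors. Let $\varphi_j(u)=\mathbb Ee^{i\langle u,\xi_j-q_j\rangle}$ and $\nu=e_y-q_k$. By Fourier inversion on $[-\pi,\pi]^{C-1}$, the first probability is $(2\pi)^{1-C}\int\prod_j\varphi_j$. The conditional probability divided by $q_k(y)$ is
$$1+\frac{\int(e^{i\langle u,\nu\rangle}-\varphi_k)\prod_{j\ne k}\varphi_j\,du}{\int\prod_j\varphi_j\,du}.$$
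With $u_C=0$,
$$|\varphi_j(u)|^2=1-\sum_{l,l'}q_j(l)q_j(l')\big(1-\cos(u_l-u_{l'})\big)\le1-c|u|^2 .$$
So the region $|u|>K^{-2/5}$ contributes $O(e^{-cK^{1/5}})$ to each integral.

On the remaining region put $u=\theta/\sqrt K$. Let $V$ be the covariance and $\kappa(\theta)$ the cubic form given by $\mathsf m$. Expanding $\log\varphi_j$ to third order shows that both products equal
$$e^{-\theta^\top V\theta/2}\Big(1-\frac{i\kappa(\theta)}{6\sqrt K}+O\Big(\frac{1+|\theta|^6}{K}\Big)\Big).$$
Also,
$$e^{i\langle u,\nu\rangle}-\varphi_k(u)=\frac{i\langle\theta,\nu\rangle}{\sqrt K}-\frac{\langle\theta,\nu\rangle^2-\theta^\top\Sigma(q_k)\theta}{2K}+O\Big(\frac{|\theta|^3}{K^{3/2}}\Big).$$
Odd terms integrate to zero. Both claims follow, with
$$\Psi_y=\mathbb E_{\theta\sim N(0,V^{-1})}\Big[\tfrac16\langle\theta,\nu\rangle\kappa(\theta)-\tfrac12\big(\langle\theta,\nu\rangle^2-\theta^\top\Sigma(q_k)\theta\big)\Big].$$
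This is a polynomial in $q_k$, $\kappa$ and $V^{-1}$, and $V$ is uniformly positive definite. ∎

For $f\in\mathcal P$ and a direction $a$, define
$$u=\sqrt K\,\bar a,\qquad v=\sqrt K(\alpha-\bar f),\qquad \zeta=[\mathsf M\circ f],\qquad \Sigma=\mathbb E\,\Sigma(f(x)),$$
$$j=\operatorname{diag}(a)-af^\top-fa^\top,\qquad J=\mathbb Ej,\qquad \psi(x)=\sum_ya_y(x)\Psi_y\big(f(x),\mathbb E\,\mathsf M\circ f\big).$$
Both $|j|$ and $|\psi|$ are $O(|a|)$ pointwise. We regard $\Sigma$ and $J$ as operators on $H$.

**Lemma A.2.** *The following hold for every bag.*

*(a) $|U_{f,a}|\lesssim|u||v|+(1+|v|^2)\,\overline{|a|}$.*

*(b) Let $g\in\mathcal P$, $a=g-f$ and $v_g=\sqrt K(\alpha-\bar g)$. For $W=U_{f,a}$ and for $W=Z_{f,g}$,*
$$c|v|^2-B(1+|v_g|^2)\le W\le B(1+|v|^2+|v_g|^2).$$

*(c) $U_{f,a}=G+\mathbb E\psi+E$, where*
$$G=\langle u,\Sigma^{-1}v\rangle+\tfrac12\langle\Sigma^{-1}v,J\Sigma^{-1}v\rangle,$$
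$$|E|\lesssim K^{-1/2}\big(|u|+\overline{|a|}+\|a\|+|[j]|+|[\psi]|\big)(1+|v|+|\zeta|)^3 .$$

*Proof.* Suppose first that some $\alpha_y<\gamma/2$. Then $|v|$ and $|v_g|$ are both of order $\sqrt K$. All three claims follow from $|U_{f,a}|\le K\overline{|a|}/\gamma$, $|Z_{f,g}|\le K\log(1/\gamma)$ and $|G|+|\mathbb E\psi|\lesssim|u||v|+\|a\|(1+|v|^2)$.

Now let $\min_y\alpha_y\ge\gamma/2$, and write $f_k=f(x_k)$, $a_k=a(x_k)$. The strictly concave function
$$\lambda\mapsto\langle\lambda,S\rangle-\sum_k\log\langle f_k,e^\lambda\rangle$$
attains its maximum $I_f$ at some $\lambda\in H$. There the tilted vectors $q_k(y)=f_k(y)e^{\lambda_y}/\langle f_k,e^\lambda\rangle$ sum to $S$.

For all $y,y'$ we have $\gamma/2\le\alpha_y\le\max_kq_k(y)\le e^{\lambda_y-\lambda_{y'}}/\gamma$. Hence $\lambda$ is bounded, and the tilts $q_k^\tau$ of $f_k$ by $\tau\lambda$ lie in $\Delta_{\gamma'}$ for $0\le\tau\le1$. Since
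$$\alpha-\bar f=\int_0^1\overline{\Sigma(q^\tau)}\,\lambda\,d\tau,$$
we obtain
$$\sqrt K|\lambda|\lesssim|v|,\qquad \sqrt K\lambda=\Sigma^{-1}v+O\big(K^{-1/2}|v|(|v|+|\zeta|)\big).\tag{2}$$
Moreover, $I_f=\sum_k\mathrm{KL}(q_k\|f_k)\ge|v|^2/2$ by Pinsker's inequality, and $I_f\le K\langle\lambda,\alpha-\bar f\rangle\lesssim|v|^2$ by Jensen's inequality.

Tilting multiplies the probability of every labeling with counts $S$ by $e^{I_f}$. It therefore leaves the weights unchanged. By Lemma A.1, $Z_{f,g}=I_f-I_g+O(1)$, which proves (b) for $Z_{f,g}$.

Next, $|q_k-f_k|\lesssim K^{-1/2}|v|$ and $|\mathsf m-\mathbb E\,\mathsf M\circ f|\lesssim K^{-1/2}(|v|+|\zeta|)$. So Lemma A.1 gives
$$U_{f,a}=T+O(\overline{|a|}),\qquad U_{f,a}=T+\bar\psi+O\big(K^{-1/2}(1+|v|+|\zeta|)\overline{|a|}\big),\tag{3}$$
where $T=\sum_k\langle a_k,e^\lambda\rangle/\langle f_k,e^\lambda\rangle$. Because $a_k\in H$, Taylor's formula gives
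$$T=K\langle\bar a,\lambda\rangle+\tfrac K2\langle\lambda,\bar j\lambda\rangle+O\big(K|\lambda|^3\overline{|a|}\big).\tag{4}$$
Claim (a) follows from (2)–(4), since $\lambda$ is bounded. Claim (c) follows by substituting (2), $\bar j=J+K^{-1/2}[j]$ and $\bar\psi=\mathbb E\psi+K^{-1/2}[\psi]$ into (3) and (4).

The upper bound in (b) for $U_{f,a}$ follows from (a) and $u=v-v_g$. For the lower bound, $z-1\ge\log z$ and Jensen's inequality give
$$T\ge\sum_k\log\frac{\langle g(x_k),e^\lambda\rangle}{\langle f_k,e^\lambda\rangle}\ge I_f-K\langle\lambda,\alpha-\bar g\rangle\ge\tfrac12|v|^2-B|v||v_g| .$$
Combine this with (3) and $B|v||v_g|\le|v|^2/4+B^2|v_g|^2$. ∎

### A.2 Moment Bounds

**Lemma A.3.** *Let $\chi$ be a vector function of $(x,y)$ whose norm and dimension are $O(1)$. There is $c>0$ such that, under any law of $(x,y)$ and for any bounded vector function $\phi$,*
$$\mathbb Ee^{c|[\chi]|^2}\lesssim1,\qquad \mathbb E\Big[\big(|[\phi]|^2+\overline{|\phi|^2}\big)e^{c|[\chi]|^2}\Big]\lesssim\mathbb E|\phi|^2 .$$

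*Proof.* Write $e^{c|z|^2}=\mathbb E_\theta e^{\langle\theta,z\rangle}$ with $\theta\sim N(0,2cI)$. For fixed $\theta$, Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,[\chi]\rangle}\le e^{B|\theta|^2}$.

After normalization, the weight $e^{\langle\theta,[\chi]\rangle}$ defines a product law. Its one-pair density differs from $1$ by at most $BK^{-1/2}|\theta|e^{B|\theta|}$. Under this law, the squared mean of $[\phi]$, the variance of $[\phi]$ and the mean of $\overline{|\phi|^2}$ are each at most $Be^{B|\theta|}\mathbb E|\phi|^2$. Integrating over $\theta$ with $c$ small enough proves both bounds. ∎

In the next two lemmas, constants may also depend on a number $A\ge1$. It will be fixed in terms of $\gamma$ in Appendix A.3.

**Lemma A.4.** *Let $f,h\in\mathcal P$ and let $a$ be a direction, with $K|\mathbb E(h-f)|^2\le4A$ and $K|\mathbb Ea|^2\le A$. Then*
$$\mathbb E_h\big[U_{f,a}^2e^{c|U_{f,a}|}\big]\lesssim\|a\|_K^2,\qquad \mathbb E_hE^2\lesssim\|a\|_K^2/K .$$

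*Proof.* Take $\chi=(e_y-f,\ a,\ \mathsf M\circ f)$. We have $v=[e_y-f]+\sqrt K\,\mathbb E(h-f)$ and $u=[a]+\sqrt K\,\mathbb Ea$. Hence $|u|+|v|+|\zeta|\lesssim1+|[\chi]|$. Lemma A.2(a) now gives
$$|U_{f,a}|\lesssim1+|[\chi]|^2,\qquad |U_{f,a}|\lesssim\big(\sqrt K|\mathbb Ea|+|[a]|+\overline{|a|}\big)\big(1+|[\chi]|^2\big).$$
Use the first bound in the exponent and the second in the square. Then apply Lemma A.3 with $\phi=a$, absorbing polynomial factors into the exponential. The bound on $E$ follows in the same way from Lemma A.2(c), with $\phi=a,j,\psi$. ∎

Let $h_\tau=h_0+\tau(h_1-h_0)$ be a segment in $\mathcal P$ with $K|\mathbb E(h_1-h_0)|^2\le A$. For any bounded function $T$ of $(X,S)$, we have $\frac d{d\tau}\mathbb E_{h_\tau}T=\mathbb E_{h_\tau}[T\,U_{h_\tau,h_1-h_0}]$. The Cauchy–Schwarz inequality and Lemma A.4 give
$$|\mathbb E_{h_1}T-\mathbb E_{h_0}T|\lesssim\|h_1-h_0\|_K\ \sup_\tau\big(\mathbb E_{h_\tau}T^2\big)^{1/2}.\tag{5}$$

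### A.3 Proof of Theorem 4.1

We first treat hypotheses whose class priors nearly agree.

**Lemma A.5.** *Let $f,g\in\mathcal P$ and $a=g-f$, with $K|\mathbb Ea|^2\le A$. If $K$ is large enough in terms of $\gamma$ and $A$, then*
$$\mathbb E_gU_{f,a}\ge\tfrac18\|a\|_K^2,\qquad \mathbb E_gZ_{f,g}\ge\tfrac1{16}\|a\|_K^2,$$
*and both expectations are $O(\|a\|_K^2)$.*

*Proof.* Put $m=\mathbb Ea$. Under $f$, we have $\mathbb E_f[v\mid X]=0$ and $\mathbb E_fvv^\top=\Sigma$. Under $g$, we have $\mathbb E_g[v\mid X]=u$. Moreover,
$$\mathbb Euu^\top=\mathbb Eaa^\top+(K-1)mm^\top,\qquad \Sigma(g(x))=\Sigma(f(x))+j(x)-a(x)a(x)^\top .$$
Therefore $\mathbb E_gvv^\top=\mathbb E\,\Sigma(g(x))+\mathbb Euu^\top=\Sigma+J+(K-1)mm^\top$. It follows that
$$\begin{aligned}\mathbb E_gG-\mathbb E_fG={}&\mathbb E\langle a,\Sigma^{-1}a\rangle+\tfrac12\operatorname{tr}\big(\Sigma^{-1}J\Sigma^{-1}J\big)\\&+(K-1)\big\langle\Sigma^{-1}m,\ (\Sigma+\tfrac12J)\,\Sigma^{-1}m\big\rangle .\end{aligned}\tag{6}$$
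The trace is the squared Frobenius norm of $\Sigma^{-1/2}J\Sigma^{-1/2}$. Also $\Sigma+J=\mathbb E\,\Sigma(g(x))+\mathbb Eaa^\top\succeq0$, so $\Sigma+\frac12J\succeq\frac12\Sigma$. Since $\Sigma\preceq I$, the right side of (6) is at least $\|a\|^2+\frac{K-1}2|m|^2\ge\frac14\|a\|_K^2$.

By (5) and Lemma A.4, $|\mathbb E_gE-\mathbb E_fE|\lesssim K^{-1/2}\|a\|_K^2$. As $\mathbb E_fU_{f,a}=0$ and $\mathbb E\psi$ is a constant, Lemma A.2(c) yields
$$\mathbb E_gU_{f,a}\ge\big(\tfrac14-BK^{-1/2}\big)\|a\|_K^2 .$$
This proves the first lower bound. The upper bound is (5) with $T=U_{f,a}$.

Finally, apply these bounds to the pair $(f+\tau a,g)$ and divide by $1-\tau$. This places $\mathbb E_gU_{f+\tau a,a}$ between $\frac18(1-\tau)\|a\|_K^2$ and $B\|a\|_K^2$. Integrate over $\tau$. ∎

We now treat the remaining hypotheses and fix $A$. Let the labels follow $\eta$, and suppose $K|\mathbb E(g-\eta)|^2\le1$. Put $a=g-f$ and $\chi=(e_y-g,\ a)$. Then $|v_g|\le1+|[\chi]|$ and $v=v_g+[a]+\sqrt K\,\mathbb Ea$. For $W\in\{U_{f,a},Z_{f,g}\}$, Lemma A.2(b) gives
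$$c_1K|\mathbb Ea|^2-B_1\big(1+|[\chi]|^2\big)\le W\le B_1\big(K|\mathbb Ea|^2+1+|[\chi]|^2\big).\tag{7}$$
By Lemma A.3 and Chernoff's bound, there is $B_2$ with two properties. First, $\mathbb E|[\chi]|^2\le B_2$. Second, if $\varepsilon\le1$, the average of $|[\chi]|^2$ over $n$ bags is at most $B_2$ with probability at least $1-e^{-n\varepsilon}$.

The constants $c_1,B_1,B_2$ depend only on $\gamma$. Fix
$$A=\max\{2,\ 2B_1(1+B_2)/c_1\},$$
and then choose $K_0$ large enough for Lemmas A.1 and A.5.

If $K|\mathbb Ea|^2>A$, then $\|a\|_K^2\le2K|\mathbb Ea|^2$, and (7) gives
$$\tfrac{c_1}4\|a\|_K^2\le\mathbb E_\eta W\le B\|a\|_K^2 .\tag{8}$$
The same bounds hold for the sample average of $W$ on the event just described.

Since $L'(f;a)=-\mathbb E_\eta U_{f,a}$, Theorem 4.1 follows from Lemma A.5 and (8) with $g=\eta$. ∎

### A.4 Proofs of Theorems 3.1 and 4.2

Put $\rho=\varepsilon+\|g-\eta\|_K^2$. The excess risk never exceeds $\log(1/\gamma)$, so we may assume $\rho\le1$.

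**Lemma A.6.** *With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$, where $a=g-f$:*
$$-\hat L'(f;a)\ge c\|a\|_K^2-B\rho,\tag{9}$$
$$c\|a\|_K^2-B\rho\le\hat L(f)-\hat L(g)\le B(\|a\|_K^2+\rho),\tag{10}$$
$$\frac1{nK}\sum_{i,k}|a(x_{ik})|^2\le B(\|a\|_K^2+\rho).\tag{11}$$

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|W|^r\le\frac{r!}2\sigma^2b^{r-2}$ for all integers $r\ge2$, then the average of $n$ independent copies of $W$ is within $\sigma\sqrt{2\varepsilon}+b\varepsilon$ of $\mathbb EW$. Each side fails with probability at most $e^{-n\varepsilon}$.

Fix $f$ in the net. The quantities in (9) and (10) are the sample averages of $U_{f,a}$ and $Z_{f,g}$. If $K|\mathbb Ea|^2>A$, both inequalities follow from the sample version of (8).

Otherwise, let $W$ be either statistic and let $h$ lie on the segment from $g$ to $\eta$. Then $K|\mathbb E(h-f-\tau a)|^2\le(1+\sqrt A)^2\le4A$ for $0\le\tau\le1$. Lemma A.4 gives
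$$\mathbb E_h\big[W^2e^{c|W|}\big]\lesssim\|a\|_K^2 ,$$
where for $Z_{f,g}$ we also use Jensen's inequality in $\tau$. This has two consequences.

- By (5), $|\mathbb E_\eta W-\mathbb E_gW|\lesssim\|g-\eta\|_K\|a\|_K$.
- Bernstein's condition holds under $\eta$ with $\sigma\lesssim\|a\|_K$ and $b\lesssim1$.

So the sample average is within $O(\|a\|_K\sqrt\rho+\rho)$ of $\mathbb E_gW$. Lemma A.5 and the inequality of arithmetic and geometric means give (9) and (10).

Inequality (11) is Bernstein's inequality for $|a(x)|^2\le2$, whose second moment is at most $2\|a\|^2$. We have used at most five events for each point of the net, and $5\mathcal Ne^{-n\varepsilon}=\delta$.

It remains to pass from the net to $\mathcal F$. Move $f$ by at most $s=1/(nK^2)$ in the supremum norm. The probability of each labeling changes by a factor $e^{O(Ks)}$. So $\hat L$ and each weight change by $O(Ks)$, and $\hat L'(f;g-f)$ changes by $O(K^2s)$. The norms in (9)–(11) change by $O(Ks)$. All these changes are $O(1/n)$, and $1/n\le\varepsilon$. ∎

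We work on this event. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$R(f)-R(\eta)\le\frac{\|f-\eta\|^2}{\gamma}\le\frac2\gamma\big(\|g-f\|_K^2+\rho\big).\tag{12}$$

*Proof of Theorem 4.2.* If $f$ is $\vartheta$-stationary, use (9). If $f$ is a $\vartheta$-approximate minimizer, use (10). In both cases $\|g-f\|_K^2\lesssim\rho+\vartheta$, and (12) applies. ∎

*Proof of Theorem 3.1.* Jensen's inequality under the conditional law of the labels gives the usual EM bound
$$\hat L(f')-\hat L(f)\le K\big(\hat R_{rc}(f';f)-\hat R_{rc}(f;f)\big).$$
Let $a=g-f_t$ and $\mathcal E_t=\hat L(f_t)-\hat L(g)$. By convexity, $f_t+\tau a\in\mathcal F$ for $\tau\in[0,1]$, so it is a competitor in (1). The function $\tau\mapsto K\hat R_{rc}(f_t+\tau a;f_t)$ has derivative $\hat L'(f_t;a)$ at zero. Its second derivative is at most $K/\gamma^2$ times the left side of (11). Hence (9) and (11) give
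$$\mathcal E_{t+1}\le\mathcal E_t-\tau\big(c\|a\|_K^2-B\rho\big)+\frac{BK\tau^2}{2\gamma^2}\big(\|a\|_K^2+\rho\big)+K\vartheta .$$
Take $\tau=c_2/K$, with $c_2\le1$ so small that $Bc_2/\gamma^2\le c$. The upper bound in (10) gives $\|a\|_K^2\ge\mathcal E_t/B-\rho$. With new constants,
$$\mathcal E_{t+1}\le\Big(1-\frac cK\Big)\mathcal E_t+\frac{B\rho}K+K\vartheta .$$
Since $\mathcal E_0\le K\log(1/\gamma)$, iteration yields $\mathcal E_t\lesssim K(1-c/K)^t+\rho+K^2\vartheta$. The lower bound in (10) and then (12) complete the proof. ∎

### A.5 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Here $\gamma=1/4$. Let $\omega$ be the sample average of the weights placed on the label $y=x_{ik}$. The weighted risk of $f^\beta$ is
$$\log2-\omega\log(1+\beta)-(1-\omega)\log(1-\beta).$$
For the initial weights, $2\omega-1=n^{-1}\sum_i\bar x_i\bar y_i$. Its expected absolute value is at most $1/K$ by the Cauchy–Schwarz inequality.

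(a) The minimizer is $2\omega-1$ clipped to $[-\frac12,\frac12]$, so $\mathbb E|\beta_0|\le1/K$. For the direction $a_y(x)=xy/2$,
$$U_{f^\beta,a}=\frac1{1-\beta^2}\sum_k\big(2w_k(x_k)-1-\beta\big).$$
Thus $|\beta_{t+1}-\beta_t|$ is at most $1/K$ times the sample average of $|U_{f^{\beta_t},a}|$. By Lemma A.2(a), $|U_{f^\beta,a}|\lesssim1+K\bar x^2+K\bar y^2$ uniformly in $\beta$, and the right side has mean $3$. Hence $\mathbb E|\beta_t|\le B(t+1)/K\le1/4$ for $t\le cK$. Pinsker's and Jensen's inequalities give expected excess risk at least $\frac12(\frac12-\frac14)^2=\frac1{32}$.

(b) The fit selects $f^{1/2}$ only if $\omega\ge\log2/\log3$, which implies $2\omega-1>1/4$. For the initial weights, this has probability at most $4/K$ by Markov's inequality. The weights computed from $f^0$ are again $S_i/K$, so otherwise $f^0$ is selected at every epoch. ∎

*Proof of Proposition 5.2.* Let $x$ be uniform on $\mathbb Z_C$, which is also the label set. Consider first the limiting case $\gamma=0$, with
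$$f^s(x)=(1-s)e_x+se_{x+1}\quad(0\le s\le\tfrac12),\qquad \eta=f^0 .$$
If $N_x$ instances of a bag equal $x$, then $S=(N_x)_x$. A labeling that is possible under $f^s$ has these counts exactly when it shifts the same number $r$ of instances at every $x$. In particular $r\le N$. The conditional probability of $r$ is proportional to
$$p_r=\prod_x\binom{N_x}{r}\Big(\frac s{1-s}\Big)^r .$$
The shifted fraction is $Cr/K=r/N$. So the RC update is $s'=\min\{\frac12,\mathbb Er/N\}$, where the expectation is over both the bag and the conditional law of $r$.

Let $\mathcal I=\{s:|Ns-1|\le0.1/N\}$. Call a bag good if
$$\max_x|N_x-N|\le N/10\qquad\text{and}\qquad\sum_x(N_x-N)^2/N\le1.1\,C .$$
The last sum is Pearson's statistic, with mean $C-1$ and variance at most $2C$. By the Chernoff and Chebyshev inequalities, a bag is good with probability $1-O(N^{-3})$.

We have $\log(1+z)\ge z-0.6z^2$ for $|z|\le0.1$, and $\sum_x(N_x-N)=0$. Thus, for a good bag, $s\in\mathcal I$ and large $N$,
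$$\log\frac{p_1}{p_0}=\sum_x\log\frac{N_x}N+C\log(Ns)-C\log(1-s)\ge(-0.66-0.11+0.99)\frac CN=0.22N^2 .$$
For $r\ge1$ we also have
$$p_{r+1}\le\Big(\frac{1.1Ns}{2(1-s)}\Big)^Cp_r\le0.6^Cp_r .$$
So on good bags the conditional mean of $r$ is exponentially close to $1$. Overall, $\mathbb Er=1+O(N^{-2})$ uniformly on $\mathcal I$. For large $N$, the update therefore maps $\mathcal I$ into $\{s:|Ns-1|\le0.05/N\}$.

Now fix $N$ and replace every $f^s$, including $\eta$, by $(1-C\gamma)f^s+\gamma\mathbf 1\in\mathcal P$. As $\gamma\to0$, the event $S=(N_x)_x$ has probability tending to one. On that event the weights converge uniformly for $s\in\mathcal I$, because the limiting probability $P_{f^s}(S\mid X)$ is positive.

Let $\omega_0$ and $\omega_1$ be the mean weights on the labels $x$ and $x+1$. The update maximizes
$$\omega_0\log\big((1-C\gamma)(1-s')+\gamma\big)+\omega_1\log\big((1-C\gamma)s'+\gamma\big)$$
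over $s'\in[0,\frac12]$, and the maximizer is continuous in $(\omega_0,\omega_1,\gamma)$ near the limiting values. Hence the update converges uniformly on $\mathcal I$. For small $\gamma>0$ it maps $\mathcal I$ into itself, and $0\notin\mathcal I$. ∎
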